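# A Cubic Law Comparing the Stationary MHSS and HSS Iterations for a Class of Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Hermitian and skew-Hermitian splitting (HSS) iteration with its modification MHSS on the same system $(W+iT)x=b$, where $W$ and $T$ are real symmetric, $W$ is positive definite and $T$ is positive semidefinite. Both methods use the same preconditioner and shift $\alpha$, and errors are measured in the weighted norm in which HSS is a contraction. If HSS halves every error in $N$ steps, then MHSS does so in $O(N^3)$ steps, with an absolute constant. The exponent 3 is sharp, even if both parameters of the generalized preconditioned MHSS (GPMHSS) method are optimized with the preconditioner held fixed. If $T\preceq\nu W$ with $\nu\ge1$, then MHSS needs $O(\nu N)$ steps, and GPMHSS with an explicit second parameter needs $O(\nu^{1/4}N+\nu^{1/2})$ steps. For the common shift $\alpha$, the factors $\nu$ and $\nu^{1/4}$ are of sharp order. Averaging the MHSS iterates always gives $O(N)$.

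**Keywords:** complex symmetric matrix, HSS iteration, GPMHSS iteration, comparison theorem, resolvent estimate.

**AMS Subject Classification:** 65F10; 15A60.

## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semidefinite. Our subject is the speed of splitting iterations for

$$Ax=b,\qquad A=W+iT. \tag{1.1}$$

Throughout, $P$ is a real symmetric positive definite matrix and $\alpha,\beta>0$. Bai, Golub and Ng [3] introduced the HSS method, which is the case $P=I$ of the following scheme; see also [4].

**The PHSS iteration method:** Starting from $x^{(0)}$, solve for $k=0,1,\ldots$

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-iT)x^{(k)}+b,\\ (\alpha P+iT)x^{(k+1)}=(\alpha P-W)x^{(k+\frac12)}+b.\end{cases}\tag{1.2}$$

The second coefficient matrix is complex. Bai, Benzi and Chen [1, 2] replaced it with a real positive definite one. Dehghan, Dehghani-Madiseh and Hajarian [6] then gave the second half-step its own parameter.

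**The GPMHSS iteration method:** Starting from $x^{(0)}$, solve for $k=0,1,\ldots$

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-iT)x^{(k)}+b,\\ (\beta P+T)x^{(k+1)}=(\beta P+iW)x^{(k+\frac12)}-ib.\end{cases}\tag{1.3}$$

For $\beta=\alpha$ this is PMHSS, and if also $P=I$ it is MHSS. Further variants appear in [8, 11]. We denote the iteration matrices of (1.2) and (1.3) by $H_\alpha$ and $M_{\alpha,\beta}$.

How many extra iterations can the passage to real coefficient matrices cost on a given system, and can the second parameter always recover them? The available evidence suggests a small cost. The standard upper bounds [3, 1] for the spectral radii of HSS and MHSS are

$$\sigma_H=\max_\lambda\frac{|\alpha-\lambda|}{\alpha+\lambda},\qquad \sigma_M=\max_\lambda\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda},$$

where $\lambda$ runs over the eigenvalues of $W$. They satisfy $1-\sigma_M^2=\frac12(1-\sigma_H^2)$, which points to a factor of two for slowly convergent problems. In Example 2 of [6], HSS takes 7 steps and MHSS takes 31, and the second parameter brings the count back to 8 or 9.

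When $W$ and $T$ do not commute, however, HSS can be much faster than its bound, so comparing the bounds decides nothing. We show that the true worst-case relation is cubic and that no choice of $(\alpha,\beta)$ lowers the exponent. Under the condition $T\preceq\nu W$ the second parameter does help: for a common $\alpha$ and slowly convergent problems, it reduces the worst-case loss from order $\nu$ to order $\nu^{1/4}$.

Comparison theorems for a fixed problem are classical under entrywise nonnegativity assumptions [10], and are known for projection methods on two subspaces [9]. We know of no earlier one between (1.2) and (1.3) for general noncommuting matrices. Our proof uses a discrete form of Wei's resolvent estimate [12], together with a correspondence between spectral points suggested by the two-subspace model of Halmos [7].

Section 2 proves the comparison theorem, and Section 3 treats averaging. Section 4 constructs the examples that establish sharpness. Section 5 discusses the scope of the results.

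## 2 The Comparison Theorem

Let $\|\cdot\|$ be the Euclidean norm and $\langle x,y\rangle=y^*x$. We measure errors in the norm

$$\|x\|_*=\|P^{-1/2}(\alpha P+iT)x\|,$$

and use the same symbol for the induced matrix norm. For an iteration matrix $B$, the number of steps needed to halve every error is

$$N(B)=\min\{k\ge1:\ \|B^k\|_*\le\tfrac12\}.$$

The letter $C$ and the symbols $\lesssim$, $\gtrsim$ refer to absolute constants, as does $O(\cdot)$ in this section. We write $T\preceq\nu W$ when $\nu W-T$ is positive semidefinite.

**Theorem 1.** *Let $W,T,P$ be as in Section 1, let $\alpha>0$, and put $N=N(H_\alpha)$.*

*(a) We have $N(M_{\alpha,\alpha})\lesssim N^3$.*

*(b) If $T\preceq\nu W$ with $\nu\ge1$, then $N(M_{\alpha,\alpha})\lesssim\nu N$.*

*(c) If $T\preceq\nu W$ with $\nu\ge1$, and $\beta=\alpha\big(1+\frac1{2\sqrt\nu}\big)$, then GPMHSS converges and*
$$N(M_{\alpha,\beta})\lesssim\nu^{1/4}N+\nu^{1/2}.$$

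Replace $W$, $T$, $\beta$, $x$ by $\alpha^{-1}P^{-1/2}WP^{-1/2}$, $\alpha^{-1}P^{-1/2}TP^{-1/2}$, $\beta/\alpha$, $P^{1/2}x$. This reduces everything to $P=I$ and $\alpha=1$, which we assume in the proofs. Write $H=H_1$ and $M=M_{1,\beta}$. Then

$$\|x\|_*^2=\|(I\pm iT)x\|^2=\|x\|^2+\|Tx\|^2.$$

If $T\preceq\nu W$, the Cauchy–Schwarz inequality for the form of $T$ gives

$$|\langle Tp,r\rangle|^2\le\nu\langle Tp,p\rangle\langle Wr,r\rangle\qquad(p,r\in\mathbb C^n).\tag{2.1}$$

### 2.1 Preliminary estimates

For $\|B\|_*<1$, put $K(B)=\max_{|z|=1}\|(zI-B)^{-1}\|_*$. The last inequality of the next lemma adapts the cutoff argument of [12, Theorem 1.3].

**Lemma 1.** *If $\|B\|_*<1$, then $1\le(1-\rho(B))^{-1}\le K(B)\le2N(B)\le10K(B)$.*

*Proof.* For the second inequality, choose $z$ in the direction of a dominant eigenvalue. The third follows from $K(B)\le\sum_{k\ge0}\|B^k\|_*\le N(B)\sum_{j\ge0}2^{-j}$.

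For the last, let $\|x\|_*=1$, $m\ge1$ and $u_j=\min(j,m)B^jx$. Then

$$(zI-B)\sum_{j\ge1}u_jz^{-j}=\sum_{j=0}^{m-1}B^{j+1}x\,z^{-j}\qquad(|z|=1).$$

Since $\|B^jx\|_*$ is nonincreasing, Parseval's identity gives

$$\tfrac13m^3\|B^mx\|_*^2\le\sum_j\|u_j\|_*^2\le mK(B)^2.$$

Hence $N(B)\le\lceil2\sqrt3K(B)\rceil\le5K(B)$. $\square$

**Lemma 2.** *We have $\|H\|_*<1$. Suppose that $\beta=1$, or that the hypotheses of Theorem 1(c) hold. If $y=(I+W)^{-1}(I-iT)x$ and $p=Mx$, then*

$$\|x\|_*^2-\|p\|_*^2\ge\langle Wy,y\rangle+\langle Tp,p\rangle+2(\beta-1)\|p-y\|^2.\tag{2.2}$$

*In particular, $\|M\|_*<1$.*

*Proof.* We have $\|x\|_*=\|(I+W)y\|$ and $\|Hx\|_*=\|(I-W)y\|$, which proves the first claim. Taking norms in $(\beta I+T)p=(\beta I+iW)y$ gives

$$\|x\|_*^2-\|p\|_*^2=2\langle Wy,y\rangle+2\beta\langle Tp,p\rangle+(\beta^2-1)(\|p\|^2-\|y\|^2).$$

This proves (2.2) for $\beta=1$. In the other case, the identity $\beta(p-y)=iWy-Tp$ gives

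$$\|p\|^2-\|y\|^2=\|p-y\|^2-\tfrac2\beta\operatorname{Re}\langle Tp,y\rangle.$$

Since $(\beta^2-1)/\beta\le\nu^{-1/2}$, inequality (2.1) shows that

$$\tfrac{2(\beta^2-1)}{\beta}|\langle Tp,y\rangle|\le\langle Tp,p\rangle+\langle Wy,y\rangle,$$

and (2.2) follows. Finally, $x\ne0$ implies $\langle Wy,y\rangle>0$. $\square$

From now on, $K=K(H)$. The next lemma produces test vectors from the resolvent of $H$.

**Lemma 3.** *Let $\theta\in[0,\pi/2]$, $c=\cos\theta$, $\sigma=\sin\theta$ and $\|w\|=1$. There are vectors $p'$, $r'$ such that, with $q'=Tp'$ and $s'=Wr'$,*

$$r'=cp'-\sigma q'+w,\qquad s'=-i(\sigma p'+cq')-w,\qquad\|p'\|_*\le2K,\tag{2.3}$$

$$\langle q',p'\rangle+\langle s',r'\rangle\lesssim K+\sigma cK^2.\tag{2.4}$$

*Proof.* Define $p'$ and $r'$ by

$$(I+iT)(H-e^{2i\theta}I)p'=2e^{i\theta}w,\qquad r'=e^{-i\theta}(I+W)^{-1}(I-iT)p'.$$

Then $\|p'\|_*\le2K$, and

$$r'+s'=e^{-i\theta}(p'-iq'),\qquad r'-s'=e^{i\theta}(p'+iq')+2w.$$

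This gives (2.3). Consequently,

$$\langle s',r'\rangle=-i\big[\sigma c(\|p'\|^2-\|q'\|^2)+(c^2-\sigma^2)\langle q',p'\rangle\big]+O(K).$$

The left side and the bracket are real, so each is $O(K)$. Thus $|c^2-\sigma^2|\langle q',p'\rangle\lesssim K+\sigma cK^2$. Also $2\sigma c\langle q',p'\rangle\lesssim\sigma cK^2$. Adding these and using $|c^2-\sigma^2|+2\sigma c\ge1$ proves (2.4). $\square$

### 2.2 Approximate eigenvectors of MHSS

Let $|z|=1$ and $\delta>0$. We call $(p,r)$ a *$\delta$-quasimode at $z$* if, with $q=Tp$ and $s=Wr$,

$$\|p\|^2+\|q\|^2=1,\qquad\langle q,p\rangle\le\delta,\qquad\langle s,r\rangle\le\delta,\tag{2.5}$$

$$\|r-(z-i)p-(z-1)q\|\le\delta,\qquad\|s+(z-1)p+(z+i)q\|\le\delta.\tag{2.6}$$

We shall see that slow convergence of MHSS produces a quasimode with small $\delta$. The main step is that fast convergence of HSS excludes one.

**Lemma 4.** *If a $\delta$-quasimode at $z$ exists, then $\delta^{-1}\lesssim K^3$. If in addition $T\preceq\nu W$ with $\nu\ge1$, then $\delta^{-1}\lesssim\nu K$, and this improves to $\delta^{-1}\lesssim\nu^{1/4}K$ when $|z-1|\le1$.*

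*Proof.* Since $K\ge1$, we may assume $\delta K\le1/10$. Write $z=u+iv$ with $u,v$ real. By (2.6), $r+s$ lies within $2\delta$ of $(1-i)(p-iq)$, whose norm is $\sqrt2$. Hence $\|r\|^2+\|s\|^2\ge1/2$.

*Step 1: a balance relation.* Inserting (2.6) into $\langle s,r\rangle$ and using (2.5) gives

$$(z-1)\overline{(z-i)}\,\|p\|^2+(z+i)\overline{(z-1)}\,\|q\|^2=O(\delta).\tag{2.7}$$

The two coefficients equal $(1-i)(1-u-v)$ and $(1-i)(1-u+v)$. Therefore $1-u=v(\|p\|^2-\|q\|^2)+O(\delta)$. Put $m=\min(\|p\|^2,\|q\|^2)$. Since $\big|\|p\|^2-\|q\|^2\big|=1-2m$, we obtain

$$2m\le u+C\delta.\tag{2.8}$$

*Step 2: pairing with the test vectors.* Take any $\theta$ and $w$ in Lemma 3, and put

$$\eta=\sqrt{\delta(K+\sigma cK^2)},\qquad X=\langle p,p'\rangle,\qquad Y=\langle q,q'\rangle.$$

By (2.4), (2.5) and the Cauchy–Schwarz inequality for the forms of $T$ and $W$,

$$\langle p,q'\rangle=\langle q,p'\rangle=O(\eta),\qquad\langle r,s'\rangle=\langle s,r'\rangle=O(\eta).$$

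Expand $\langle r,s'\rangle$ and $\langle s,r'\rangle$ by (2.3), and use (2.6) in the terms without $w$. The errors from (2.6) contribute $O(\delta K)$, and $\delta K\le\eta$. The result is

$$\begin{aligned}\langle r,w\rangle&=i(z-i)\sigma X+i(z-1)cY+O(\eta),\\ \langle s,w\rangle&=(z-1)cX-(z+i)\sigma Y+O(\eta).\end{aligned}\tag{2.9}$$

*Step 3: the matching angle.* Suppose $u\ge0$, and choose $\theta$ with $c^2=u$. Then $\sigma=|z-1|/\sqrt2$ and

$$(z^2+1)\sigma^2+(z-1)^2c^2=2z(u-c^2)=0.$$

So the two linear forms in $(X,Y)$ in (2.9) are linearly dependent. For $z\ne1$ they cancel in $\langle t,w\rangle$, where

$$t=r+\gamma s,\quad\gamma=\frac{i(z-1)c}{(z+i)\sigma}\quad(v\ge0);\qquad t=\gamma r+s,\quad\gamma=\frac{i(z-1)c}{(z-i)\sigma}\quad(v<0).$$

For $z=1$ both forms vanish, and we take $\gamma=1$ and $t=r+s$. In all cases $c/\sqrt2\le|\gamma|\le1$.

The vector $t$ does not depend on $w$, so $\|t\|\lesssim\eta$. On the other hand,

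$$\|t\|^2\ge|\gamma|^2(\|r\|^2+\|s\|^2)-2\delta\ge u/4-2\delta.$$

We conclude that

$$u\lesssim\delta K+\delta K^2|z-1|\sqrt u\qquad(u\ge0).\tag{2.10}$$

*Step 4: the angle $\pi/2$.* For arbitrary $z$, take $c=0$, $\sigma=1$, and $w$ with $\langle s,w\rangle=\|s\|$. Then (2.9) gives $\|s\|\lesssim\sqrt{\delta K}+\|q\|\|q'\|$. By (2.6),

$$|z-1|\le|z-1|(\|p\|+\|q\|)\le\|s\|+4\|q\|+\delta.$$

Thus

$$|z-1|^2\lesssim\delta K+\|q\|^2(1+\|q'\|^2).\tag{2.11}$$

Choosing instead $w$ with $\langle r,w\rangle=\|r\|$ gives the same estimate with $p,p'$ in place of $q,q'$. Since $\|p'\|,\|q'\|\le2K$ for either choice,

$$|z-1|^2\lesssim\delta K+mK^2.\tag{2.12}$$

*Step 5: the cubic bound.* Let $c_0\in(0,1/2]$. If $u<c_0K^{-2}$, then $|z-1|\ge1$, and (2.8) and (2.12) give $1\le C(c_0+\delta K^2)$ with $C$ independent of $c_0$. Fix $c_0$ so that $Cc_0\le1/2$. Then $\delta^{-1}\lesssim K^2$ in this case.

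If $u\ge c_0K^{-2}$, dividing (2.10) by $u$ gives

$$1\lesssim\frac{\delta K}{u}+\frac{\delta K^2}{\sqrt u}\lesssim\delta K^3.$$

*Step 6: the case $T\preceq\nu W$.* By (2.1), $|\langle r,q\rangle|\le\sqrt\nu\,\delta$. By (2.6), $\langle r,q\rangle=(z-1)\|q\|^2+O(\delta)$. Together with (2.7), this gives

$$|z-1|\|q\|^2\lesssim\sqrt\nu\,\delta,\qquad|z-1||z-i|\|p\|^2\lesssim\sqrt\nu\,\delta.\tag{2.13}$$

If $|z-1|\le1$, then $|z-i|\ge\sqrt2-1$, so (2.13) gives $|z-1|\lesssim\sqrt\nu\,\delta$. Since $u\ge1/2$, inequality (2.10) becomes $1\lesssim\delta K+\sqrt\nu\,\delta^2K^2$. Hence $\nu^{1/4}\delta K\gtrsim1$.

If $|z-1|>1$, we use (2.11). Its test vectors satisfy $q'=w-r'$, so (2.1) and (2.4) give

$$\|q'\|^2=\langle q',w\rangle-\langle q',r'\rangle\lesssim\sqrt\nu\,K.$$

Now (2.11) and (2.13) yield $1\lesssim\nu\delta K$. $\square$

### 2.3 Proof of Theorem 1

By Lemmas 1 and 2, it suffices to bound $K(M)$ in terms of $K$. Put $\delta=1/K(M)$. We may assume $\delta\le1/2$.

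Choose $|z|=1$ and $x\ne0$ with $\|zx-Mx\|_*=\delta\|x\|_*$, scaled so that $p=Mx$ has $\|p\|_*=1$. Then $\|x\|_*\le(1-\delta)^{-1}$. Let $y$ be as in Lemma 2, and put $r=zy$, $q=Tp$, $s=Wr$. From (2.2),

$$\langle q,p\rangle+\langle s,r\rangle+(\beta-1)\|r-zp\|^2\lesssim\delta.\tag{2.14}$$

The two half-steps read $r+s=p-iq+O(\delta)$ and $\beta r+is=z(\beta p+q)$. Since $1\le\beta\le3/2$, solving them gives

$$r=p+h+O(\delta),\qquad s=-iq-h+O(\delta),\qquad h=\frac{z-1}{\beta-i}(\beta p+q).\tag{2.15}$$

For $\beta=1$, relations (2.14) and (2.15) say that $(p,(1-i)r)$ is a $C\delta$-quasimode at $z$. Lemma 4 then proves (a) and (b).

Now let $\beta-1=1/(2\sqrt\nu)$. By (2.15),

$$r-zp=\frac{z-1}{\beta-i}(q+ip)+O(\delta).$$

Since $\|q+ip\|=1$, estimate (2.14) gives $|z-1|^2\lesssim\sqrt\nu\,\delta$, and hence $\|h\|^2\lesssim\sqrt\nu\,\delta$. From (2.14) and (2.15) we also get

$$\langle r,q\rangle=\frac{z-1}{\beta-i}\|q\|^2+O(\delta),$$

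$$\langle s,r\rangle=-i\langle q,r\rangle-\frac{\beta(z-1)}{\beta-i}\|p\|^2-\|h\|^2+O(\delta).$$

By (2.1), $|\langle r,q\rangle|\lesssim\sqrt\nu\,\delta$. These two identities therefore bound $|z-1|\|q\|^2$ and $|z-1|\|p\|^2$ by $C\sqrt\nu\,\delta$. Adding the bounds gives

$$|z-1|\lesssim\sqrt\nu\,\delta.\tag{2.16}$$

If $|z-1|>1$, this says $\delta^{-1}\lesssim\sqrt\nu$. Suppose $|z-1|\le1$. Replacing $\beta$ by 1 in the formula for $h$ changes $h$ by $O((\beta-1)|z-1|)$, which is $O(\delta)$ by (2.16). So $(p,(1-i)r)$ is again a $C\delta$-quasimode, and Lemma 4 gives $\delta^{-1}\lesssim\nu^{1/4}K$. This proves (c). $\square$

Davies and Simon [5, Theorem 1] proved that

$$\|(zI-B)^{-1}\|\le\frac{\cot(\pi/(4n))}{\operatorname{dist}(z,\operatorname{spec}B)}$$

whenever $B$ is of order $n$, $|z|\ge\|B\|$ and $z$ is not an eigenvalue of $B$. Applied in the inner product of $\|\cdot\|_*$ and combined with Lemma 1, this gives

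$$\frac1{1-\rho(B)}\lesssim N(B)\lesssim\frac n{1-\rho(B)}\qquad(\|B\|_*<1).\tag{2.17}$$

Theorem 1(a) therefore has the following consequence.

**Corollary 1.** *For every system (1.1) of order $n$, every $P$ and every $\alpha>0$,*
$$1-\rho(M_{\alpha,\alpha})\gtrsim n^{-3}\big(1-\rho(H_\alpha)\big)^3.$$

## 3 The Averaged PMHSS Iteration

The stationary iteration is sensitive to the resolvent on the whole unit circle. By the telescoping identity behind the mean ergodic theorem, an average of its iterates is controlled by the resolvent at $z=1$ alone. At that point the two methods are comparable.

**Theorem 2.** *Let $\bar x^{(k)}$ be the arithmetic mean of the PMHSS iterates $x^{(0)},\ldots,x^{(k-1)}$ for (1.1). Then*

$$\|\bar x^{(k)}-A^{-1}b\|_*\le\frac{8N(H_\alpha)}k\,\|x^{(0)}-A^{-1}b\|_*.$$

*Proof.* With $P=I$ and $\alpha=\beta=1$,

$$I-M=(1-i)(I+T)^{-1}(I+W)^{-1}A,\qquad I-H=2(I+iT)^{-1}(I+W)^{-1}A.$$

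Hence $(I-M)^{-1}=(1+i)(I-H)^{-1}(I+iT)^{-1}(I+T)$. Since $\|(I+iT)^{-1}(I+T)\|_*\le\sqrt2$, we have $\|(I-M)^{-1}\|_*\le2K\le4N(H)$. The error matrix of the mean is $k^{-1}(I-M^k)(I-M)^{-1}$, and $\|I-M^k\|_*\le2$. $\square$

Restarting from the mean every $16N(H_\alpha)$ steps thus halves the error in each cycle, using only real coefficient matrices.

## 4 Sharpness Results

**Theorem 3.** *Let $P=I$.*

*(a) For every sufficiently small $\epsilon>0$ there is a system (1.1) of order 8 with $N(H_1)\le C/\epsilon$ and*
$$\rho(M_{\alpha,\beta})\ge1-C\epsilon^3\qquad\text{for all }\alpha,\beta>0.$$

*(b) For every $\nu\ge1$ there are systems of order 2 with $T\preceq\nu W$, with $\rho(H_1)$ arbitrarily close to 1, and with*
$$1-\rho(M_{1,1})\le\nu^{-1}\big(1-\rho(H_1)\big).$$

*(c) For every sufficiently large $\nu$ there are systems of order 6 with $T\preceq\nu W$, with $\rho(H_1)$ arbitrarily close to 1, and with*
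$$1-\rho(M_{1,\beta})\le C\nu^{-1/4}\big(1-\rho(H_1)\big)\qquad\text{for all }\beta>0.$$

If $\|B^k\|\le1/2$ in any induced norm, then $k(1-\rho(B))\ge1/2$. In view of (2.17), Theorem 3 therefore shows that the exponent 3 and the orders $\nu$ and $\nu^{1/4}$ in Theorem 1 cannot be lowered.

We prove the three parts in the following subsections. Put

$$F(\lambda)=\frac{1-\lambda}{1+\lambda},\quad G(\mu)=\frac{1-i\mu}{1+i\mu},\quad f(\lambda)=\frac{\beta+i\lambda}{\alpha+\lambda},\quad g(\mu)=\frac{\alpha-i\mu}{\beta+\mu}.$$

Then $(I+iT)H_1(I+iT)^{-1}=F(W)G(T)$, so $\|H_1^k\|_*=\|(F(W)G(T))^k\|$. Likewise, $M_{\alpha,\beta}$ is similar to $f(W)g(T)$. We write $R_{jk}(\vartheta)$ for the plane rotation taking $e_j$ to $e_j\cos\vartheta+e_k\sin\vartheta$.

### 4.1 Example 1

Let $Q=R_{23}(\psi)R_{12}(\vartheta)$ with $\vartheta=\epsilon$ and $\psi=\sqrt\epsilon$. For a large $L$, chosen after $\epsilon$, set

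$$W_0=\operatorname{diag}(L,L^{-1},1),\qquad T_0=Q\operatorname{diag}(L^{-1},L,1)Q^T,$$

$$W=W_0\oplus W_0^{-1}\oplus1\oplus1,\qquad T=T_0\oplus T_0^{-1}\oplus0\oplus L.$$

*The HSS iteration.* The two scalar blocks of $F(W)G(T)$ vanish. The second block is the complex conjugate of the first, because $F(1/\lambda)=-F(\lambda)$ and $G(1/\mu)=-\overline{G(\mu)}$. As $L\to\infty$, the first block tends to the contraction

$$\hat H=\operatorname{diag}(-1,1,0)\,Q\operatorname{diag}(1,-1,-i)\,Q^T.$$

Its last row is zero, and its leading $2\times2$ block is

$$B=\begin{pmatrix}-\cos2\vartheta&-\sin2\vartheta\cos\psi\\ \sin2\vartheta\cos\psi&-\cos2\vartheta\cos^2\psi-i\sin^2\psi\end{pmatrix}=-(I-\epsilon J)+O(\epsilon^2),\qquad J=\begin{pmatrix}0&-2\\2&1-i\end{pmatrix}.$$

The Hermitian part of $J$ is $\operatorname{diag}(0,1)$, and $e_1$ is not an eigenvector of $J$. So both eigenvalues of $J$ have positive real part.

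Fix $t>0$ with $\|e^{-tJ}\|\le1/4$, and let $k=\lceil t/\epsilon\rceil$. Since $(-B)^k\to e^{-tJ}$ as $\epsilon\to0$, we have $\|\hat H^{k+1}\|\le\|B^k\|\le1/3$ for small $\epsilon$. Hence $N(H_1)\le k+1\le C/\epsilon$ for all large $L$.

*Restricting the parameters.* It suffices to consider pairs with $\rho(M_{\alpha,\beta})<1-\epsilon^3$. For these, the two scalar blocks give

$$\frac{\alpha\max(1,1/\beta)}{1+\alpha}<1-\epsilon^3,\qquad\frac{\max(1,\beta)}{(1+\alpha)(1+\beta/L)}<1-\epsilon^3.$$

The first inequality implies $1+\alpha<\epsilon^{-3}$ and $\beta>\alpha/(1+\alpha)$. If $L\ge8\epsilon^{-6}$, the second implies first $\beta<2\epsilon^{-3}$ and then $\alpha>\epsilon^3/4$.

So $(\alpha,\beta)$ lies in a compact subset of $(0,\infty)^2$ that does not depend on $L$. On this set the blocks of $f(W)g(T)$, and hence their spectral radii, converge uniformly as $L\to\infty$. It remains to show that one of the two limiting $3\times3$ blocks has spectral radius at least $1-C\epsilon^3$.

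Displaying the parameters as subscripts, we have

$$f_{\alpha,\beta}(1/\lambda)=\frac{i\beta}\alpha\,\overline{f_{1/\alpha,1/\beta}(\lambda)},\qquad g_{\alpha,\beta}(1/\mu)=-\frac{i\alpha}\beta\,\overline{g_{1/\alpha,1/\beta}(\mu)}.$$

Thus the second block at $(\alpha,\beta)$ is the conjugate of the first block at $(1/\alpha,1/\beta)$. We need only treat the first block, for arbitrary parameters with $\gamma=\beta/\alpha\le1$.

*The slow eigenvalue.* The limit of the first block, multiplied by $\gamma$, is

$$S(\vartheta,\psi)=\operatorname{diag}(i,\gamma,f(1))\,Q\operatorname{diag}(1,-i\gamma,\gamma g(1))\,Q^T.$$

All six diagonal entries have modulus at most 1. Moreover, $S(0,0)=\operatorname{diag}(i,-i\gamma^2,\gamma f(1)g(1))$, and

$$\operatorname{Im}\big(\gamma f(1)g(1)\big)=\frac{\gamma(\alpha-\beta)}{(1+\alpha)(1+\beta)}\le\gamma(1-\gamma)\le\frac14.$$

So the eigenvalue $i$ of $S(0,0)$ is at distance at least $3/4$ from the other two.

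Regard $\vartheta$ and $\psi$ as independent complex variables. On a bidisc of absolute radius we have $\|S(\vartheta,\psi)-S(0,0)\|\le1/8$. There $S$ has exactly one eigenvalue $\xi(\vartheta,\psi)$ with $|\xi-i|<1/4$, and this eigenvalue is simple and holomorphic.

Conjugation by $\operatorname{diag}(-1,1,1)$ and by $\operatorname{diag}(1,1,-1)$ shows that $\xi$ is even in each variable. Also $\xi(0,\psi)=i$. Thus $\xi(\vartheta,\psi)-\xi(\vartheta,0)$ is divisible by $\vartheta^2\psi^2$, and Cauchy's estimates give, uniformly in the parameters,

$$|\xi(\epsilon,\sqrt\epsilon)-\xi(\epsilon,0)|\le C\epsilon^3.\tag{4.1}$$

If $\gamma\le1/2$, then $|\xi|/\gamma>1$ and we are done. Otherwise, put $z=\xi(\epsilon,0)/\gamma$. This is an eigenvalue of the leading $2\times2$ block of $S(\epsilon,0)/\gamma$. That block has determinant 1, and its trace is

$$z+z^{-1}=2\sin^2\epsilon+i(\gamma^{-1}-\gamma)\cos^2\epsilon.$$

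Hence $(1-|z|^{-2})\operatorname{Im}z\ge0$. Since $\operatorname{Im}z>0$, it follows that $|z|\ge1$. By (4.1), $|\xi(\epsilon,\sqrt\epsilon)|/\gamma\ge1-2C\epsilon^3$. This proves Theorem 3(a). $\square$

### 4.2 Example 2

Let $\lambda=\nu^{-1/2}$, $L\ge1$, $R=R_{12}(\vartheta)$, and

$$W=\operatorname{diag}(L,\lambda),\qquad T=R\operatorname{diag}(0,\lambda^{-1})R^T.$$

Then $T\preceq\lambda^{-1}I\preceq\nu W$. Take $\alpha=\beta=1$. As $L\to\infty$, both $F(W)G(T)$ and $f(W)g(T)$ tend to matrices of the form $\operatorname{diag}(f_1,f_2)R\operatorname{diag}(1,g_2)R^T$. The triples $(f_1,f_2,g_2)$ are, respectively,

$$\Big(-1,\ \frac{1-\lambda}{1+\lambda},\ \frac{\lambda-i}{\lambda+i}\Big)\qquad\text{and}\qquad\Big(i,\ \frac{1+i\lambda}{1+\lambda},\ \frac{\lambda-i}{\lambda+1}\Big).$$

Such a matrix has determinant independent of $\vartheta$, and its trace is $f_1+f_2g_2-(f_1-f_2)(1-g_2)\sin^2\vartheta$. Since $|f_2g_2|<1=|f_1|$, its spectral radius as $\vartheta\to0$ is

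$$1-\vartheta^2\operatorname{Re}\Gamma+o(\vartheta^2),\qquad\Gamma=\frac{(f_1-f_2)(1-g_2)}{f_1-f_2g_2}.$$

For HSS, $\Gamma=(1+i)/\lambda$. For MHSS, $\Gamma=(1+i)/(1+2\lambda-i)$, whose real part is $\lambda/(1+2\lambda+2\lambda^2)$. Therefore

$$\lim_{\vartheta\to0}\lim_{L\to\infty}\frac{1-\rho(H_1)}{1-\rho(M_{1,1})}=\nu+2\sqrt\nu+2.$$

In the same limit $\rho(H_1)\to1$. This proves Theorem 3(b). $\square$

### 4.3 Example 3

Write $\nu=10a^{-4}$ with $a\in(0,1]$ small. We choose $\epsilon>0$ after $a$. Let $Q=R_{13}(\epsilon)\in\mathbb R^{4\times4}$ and

$$D=\begin{pmatrix}a^2&0\\0&a\end{pmatrix},\qquad E=\begin{pmatrix}2a^2&a\\a&1\end{pmatrix},\qquad\Theta=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Set

$$W_0=\epsilon D\oplus(\epsilon D)^{-1},\qquad T_0=Q\big(\epsilon E\oplus(\epsilon E)^{-1}\big)Q^T,$$

$$W=W_0\oplus1\oplus1,\qquad T=T_0\oplus0\oplus10.$$

As $\epsilon\to0$,

$$\operatorname{tr}(W_0^{-1}T_0)\to\operatorname{tr}(D^{-1}E)+\operatorname{tr}(DE^{-1})+(D^{-1})_{11}(E^{-1})_{11}=3+2a+a^{-1}+a^{-4}\le7a^{-4}.$$

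So $T\preceq\nu W$ for small $\epsilon$.

Take $\alpha=1$. The scalar blocks of HSS vanish. Those of GPMHSS have moduli at least $1/(2\beta)$ and $5\beta/(\beta+10)$, so $\rho(M_{1,\beta})\ge1$ unless $\beta\in[1/2,3]$.

For fixed $a$, and uniformly for $\beta$ in this interval, first-order expansion in $\epsilon$ gives

$$F(W_0)G(T_0)=I-2\epsilon Z(a)+o(\epsilon),\qquad f(W_0)g(T_0)=I-\epsilon Z(a)\Delta+o(\epsilon),\tag{4.2}$$

where

$$Z(a)=\begin{pmatrix}D+iE&-\Theta\\ \Theta&D-iE\end{pmatrix},\qquad\Delta=(\beta-i)\big(\beta^{-1}I_2\oplus iI_2\big).$$

Here $Z(a)=Z(0)+aZ_1+O(a^2)$, with

$$Z_1=\begin{pmatrix}0&i\\i&1\end{pmatrix}\oplus\begin{pmatrix}0&-i\\-i&1\end{pmatrix}.$$

The matrix $Z(0)$ is skew-Hermitian. Its eigenspaces for $i$ and $-i$ have the orthonormal bases $\{(e_1-ie_3)/\sqrt2,\ e_2\}$ and $\{(e_3-ie_1)/\sqrt2,\ e_4\}$. The compressions of $Z_1$ to these spaces are

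$$\begin{pmatrix}0&\pm i/\sqrt2\\ \pm i/\sqrt2&1\end{pmatrix},$$

and each has the eigenvalues $(1+i)/2$ and $(1-i)/2$. By first-order perturbation of semisimple eigenvalues, every eigenvalue of $Z(a)$ has real part $a/2+o(a)$. For small $a$ and then small $\epsilon$, (4.2) gives

$$1-\rho(H_1)\ge\epsilon a/2.\tag{4.3}$$

The eigenvalues of $Z(0)\Delta$ are $\beta-i$ times the four numbers

$$\pm e^{-i\pi/4}\beta^{-1/2},\qquad i\beta^{-1},\qquad1.$$

They are simple and uniformly separated for $\beta\in[1/2,3]$. The first two eigenvalues are negatives of each other, so one of them has nonpositive real part. Its left and right eigenvectors are supported on coordinates 1 and 3, and the corresponding principal submatrix of $Z_1\Delta$ is zero. Its first derivative with respect to $a$ therefore vanishes.

Hence $Z(a)\Delta$ has an eigenvalue with real part at most $Ca^2$, uniformly in $\beta$. By (4.2), $1-\rho(M_{1,\beta})\le2C\epsilon a^2$ for small $\epsilon$. Comparing this with (4.3), and noting that $\rho(H_1)\to1$ as $\epsilon\to0$, proves Theorem 3(c). $\square$

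## 5 Concluding Remarks

For a fixed preconditioner, passing from HSS to its stationary modification can cube the iteration count, whatever the two parameters are. The choice $\beta=\alpha$ never does worse than this, up to an absolute constant, and averaging the iterates removes the loss up to such a constant.

There is no comparison in the opposite direction. For $W=\operatorname{diag}(L^{-1},L)$ with $L>1$ and $T=P=I$, we have $\rho(M_{1,1})\le1/\sqrt2$, whereas $\rho(H_\alpha)\ge(L-1)/(L+1)$ for every $\alpha$.

Theorem 1 is independent of the dimension, but Corollary 1 cannot be. For odd $n$, let $\Pi_1$ and $\Pi_2$ be the permutation matrices of $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$. Let $\Pi_1'$ be $\Pi_1$ with its $(n,n)$ entry set to zero. Since $\Pi_1\Pi_2$ is an $n$-cycle, $\Pi_1'\Pi_2$ is nilpotent. The matrices $\Pi_1'$ and $\Pi_2$ are limits of $F(W)$ and $G(T)$ as $L\to\infty$, where $W$ has one eigenvalue 1 and all other eigenvalues of $W$ and $T$ are $L^{\pm1}$. In this limit $\rho(H_1)\to0$, while $|\det M_{1,1}|\to2^{-1/2}$ and so $\liminf\rho(M_{1,1})\ge2^{-1/(2n)}$.

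We have not determined the best power of $n$ in Corollary 1, nor whether the additive term $\nu^{1/2}$ in Theorem 1(c) is necessary. The sharpness of $\nu$ and $\nu^{1/4}$ concerns a common shift $\alpha$. The best dependence on $\nu$ when $\alpha$ is also retuned remains open.
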